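# A midpoint proof of Todd's theorem on largest dual ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\bar x$ be an interior point of a symmetric cone and $\bar s$ an interior point of its dual. Todd showed that, among all pairs of dual ellipsoidal norms, the pair given by the Nesterov–Todd scaling maximizes the product of the distances from $\bar x$ and $\bar s$ to the boundaries of their cones. We prove this theorem in full by solving one linear equation and taking a midpoint. The proof needs no contact points, separation theorem, optimality conditions or Cauchy–Schwarz inequality.

## 1 Introduction

Let $E$ be a nonzero finite-dimensional real vector space, paired with its dual $E^*$ by $\langle\cdot,\cdot\rangle$. Let $K\subseteq E$ be a *regular* cone, meaning a closed convex cone that has interior points and contains no line, and put

$$K^*:=\{s\in E^*:\langle s,x\rangle\ge 0\text{ for all }x\in K\}.$$

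Fix $\bar x\in\operatorname{int}K$ and $\bar s\in\operatorname{int}K^*$.

Each self-adjoint positive definite operator $H:E\to E^*$ gives a pair of dual norms

$$\|p\|_H:=\langle Hp,p\rangle^{1/2},\qquad \|q\|_H^*:=\langle q,H^{-1}q\rangle^{1/2}$$

on $E$ and $E^*$. Write $B_H(\bar x;r)$ and $B_H^*(\bar s;r)$ for the closed balls of radius $r$ about $\bar x$ and $\bar s$ in these norms. The inscribed radii

$$\alpha_{\bar x}(H):=\max\{r:B_H(\bar x;r)\subseteq K\},\qquad \alpha_{\bar s}(H):=\max\{r:B_H^*(\bar s;r)\subseteq K^*\}$$

are positive and finite. Todd [9] posed the problem

$$\max_H\ \alpha_{\bar x}(H)\,\alpha_{\bar s}(H).\tag{1.1}$$

The problem arises in interior-point methods, which compute steps by replacing the cones with inscribed ellipsoids around the current iterates. When the two ellipsoids come from dual norms, one matrix factorization serves for both steps, and (1.1) asks for the largest such pair. The main result of [9], its Theorem 3.1, says that the Nesterov–Todd scaling solves (1.1) whenever $K$ is symmetric, that is, homogeneous and self-dual.

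Todd's proof starts from a point where the candidate ellipsoid touches the boundary of $K$. The separation theorem gives a supporting functional there, and the scaling carries this configuration to the dual cone. A lemma derived from the Karush–Kuhn–Tucker conditions then evaluates the minima of linear functions over four ellipsoids. Finally, the resulting relations are combined by the Cauchy–Schwarz inequality for dual norms.

We give a direct argument instead. After the scaling identifies $K^*$ with $K$, any competitor $H$ provides two ellipsoids in $K$, whose radii may be taken equal. We write each point of the Nesterov–Todd ball of that radius explicitly as the midpoint of two points, one from each ellipsoid. Since $K$ is convex, it contains the ball.

Several works have continued [9]. Lim expressed the optimal value as a minimum eigenvalue in a Euclidean Jordan algebra [4], and treated unitarily invariant norms on the positive definite cone [5]. Xie [10] also studied largest primal-dual pairs of inscribed ellipsoids. Our account of these three works rests on their abstracts, and our comparison of proofs is with the 2005 version of [9].

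Two known ideas lie behind our argument. First, the Minkowski average of a centrally symmetric convex body and its polar contains the Euclidean unit ball. This belongs to the theory of means of convex bodies; see Firey [1] and Milman and Rotem [6]. Second, the change of variables in (3.2) below is the Cayley transform, the linear case of Minty's parametrization of a monotone operator [7], and the accompanying difference of squares is standard there. We invoke no theorem from these sources. Our contribution is the observation that this one substitution proves Todd's theorem.

Section 2 recalls the scaling, and Section 3 gives the proof. Section 4 explains what the argument yields when the scaling maps $K$ only into $K^*$.

## 2 Preliminaries

This section serves only to identify the operator named in the theorem.

Let $F$ be a $\theta$-logarithmically homogeneous self-concordant barrier for $K$. Its Hessian $F''(v):E\to E^*$ is self-adjoint and positive definite at each $v\in\operatorname{int}K$. Set $F_*(s):=\sup\{-\langle s,x\rangle-F(x):x\in\operatorname{int}K\}$. The barrier is *self-scaled* [8] if, for all $v,x\in\operatorname{int}K$,

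$$F''(v)x\in\operatorname{int}K^*\quad\text{and}\quad F_*(F''(v)x)=F(x)-2F(v)-\theta.$$

The cones that have such a barrier are exactly the symmetric cones; see Güler [2].

For a self-scaled barrier $F$, Nesterov and Todd [8, Theorems 3.1 and 3.2] show that exactly one $w\in\operatorname{int}K$ satisfies

$$F''(w)\bar x=\bar s\quad\text{and}\quad F''(w)(K)=K^*.\tag{2.1}$$

This $w$ is the *scaling point* of $\bar x$ and $\bar s$, and $F''(w)$ is the *Nesterov–Todd scaling*. As in [9], the defining relations (2.1) are our starting point. We use no other property of $F$.

## 3 Results

Let $W:E\to E^*$ be any self-adjoint positive definite operator with

$$W\bar x=\bar s\quad\text{and}\quad W(K)=K^*,\tag{3.1}$$

such as the operator $F''(w)$ of (2.1). We compare $W$ with an arbitrary self-adjoint positive definite $H$.

Replacing $H$ by $\tau H$, with $\tau>0$, multiplies $\alpha_{\bar x}(H)$ by $\sqrt\tau$ and divides $\alpha_{\bar s}(H)$ by $\sqrt\tau$. So, without changing their product, we may assume that

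$$\alpha_{\bar x}(H)=\alpha_{\bar s}(H)=:r.$$

Take any $d\in E$ with $\|d\|_W\le r$. The operator $W+H$ is positive definite, hence invertible, and $e:=(W+H)^{-1}(W-H)d$ satisfies

$$H(d+e)=W(d-e).\tag{3.2}$$

Call this common vector $q$. By the definitions of the norms and the self-adjointness of $W$,

$$\|d+e\|_H^2=(\|q\|_H^*)^2=\langle W(d-e),\,d+e\rangle=\|d\|_W^2-\|e\|_W^2\le r^2.\tag{3.3}$$

Both $H$-balls of radius $r$ lie in their cones, so

$$\bar x+d+e\in K\quad\text{and}\quad W(\bar x+d-e)=\bar s+q\in K^*.\tag{3.4}$$

Since $K^*=W(K)$ and $W$ is injective, $K$ contains both $\bar x+d+e$ and $\bar x+d-e$. It therefore contains their midpoint $\bar x+d$.

Thus $B_W(\bar x;r)\subseteq K$. Applying $W$, and noting that $\|Wd\|_W^*=\|d\|_W$, we also get $B_W^*(\bar s;r)\subseteq K^*$. Hence $\alpha_{\bar x}(W)\,\alpha_{\bar s}(W)\ge r^2$, which proves the following.

**Theorem 3.1 (Todd [9]).** *Let $K$ be a regular cone, $\bar x\in\operatorname{int}K$ and $\bar s\in\operatorname{int}K^*$. If a self-adjoint positive definite $W:E\to E^*$ satisfies (3.1), then*

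$$\alpha_{\bar x}(H)\,\alpha_{\bar s}(H)\le\alpha_{\bar x}(W)\,\alpha_{\bar s}(W)$$

*for every self-adjoint positive definite $H:E\to E^*$. In particular, if $K$ is symmetric, $F$ is any self-scaled barrier for $K$, and $w$ is the scaling point of $\bar x$ and $\bar s$, then $H=F''(w)$ solves (1.1).* $\square$

## 4 Discussion

The only estimate in the proof is the omission of $\|e\|_W^2$ in (3.3). Its meaning is easy to see in coordinates where $W=I$ and $H=\operatorname{Diag}(h_j)$. There

$$(d+e)_j=\frac{2}{1+h_j}\,d_j,\qquad (d-e)_j=\frac{2h_j}{1+h_j}\,d_j,\qquad \|d+e\|_H^2=\sum_j\frac{4h_j}{(1+h_j)^2}\,d_j^2.$$

So the optimality of the Nesterov–Todd scaling comes down to the convexity of $K$ and the inequality $4h\le(1+h)^2$. Once (3.1) is given, the argument does not even use the inequalities that define $K^*$.

Todd also asks about hyperbolicity cones. Suppose that $K$ is a regular hyperbolicity cone, with barrier $F=-\ln p$ for its hyperbolic polynomial $p$. By Güler [3, Theorem 6.2], as recalled in [9, Section 2], there is a point $w\in\operatorname{int}K$ for which $W=F''(w)$ satisfies

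$$W\bar x=\bar s\quad\text{and}\quad W(K)\subseteq K^*.\tag{4.1}$$

For any regular cone and any self-adjoint positive definite $W$ satisfying (4.1), our argument is unchanged through (3.4). It follows that $W(\bar x+d+e)$ and $W(\bar x+d-e)$ both lie in $K^*$, and so does their midpoint $\bar s+Wd$. Hence $\alpha_{\bar s}(W)\ge r$, and

$$\alpha_{\bar x}(W)\,\alpha_{\bar s}(W)\ \le\ \sup_H\ \alpha_{\bar x}(H)\,\alpha_{\bar s}(H)\ \le\ \alpha_{\bar s}(W)^2.$$

Under (4.1), then, $W$ achieves at least the fraction $\alpha_{\bar x}(W)/\alpha_{\bar s}(W)$ of the optimal value, and it is optimal if its two radii agree. We do not claim that it solves (1.1) for hyperbolicity cones in general.
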